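# HOW MANY FEASIBLE POINTS ARE NEEDED TO BOUND SOLUTIONS OF LINEAR COMPLEMENTARITY PROBLEMS AND LINEAR PROGRAMS?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the linear complementarity problem $w=Mz+q\ge0$, $z\ge0$, $z^Tw=0$, with $M$ positive semidefinite. Mangasarian showed that a feasible point $(\hat z,\hat w)$ with $\hat w_i>0$ bounds the component $z_i$ of every solution by $\hat z^T\hat w/\hat w_i$. We ask within what factor $k$ well chosen feasible points can bring these bounds to the true maxima, for all bounded components of $z$ at once, allowing an arbitrarily small additive error. For feasible problems of order $n$ and rank at most $r$, where $2\le r\le n$, the worst factor is shown to be

$$1+\min\Big\{\frac nk,\ \sqrt{\frac r{\ln 2k}}+\frac rk\sqrt{\min\{k,\ln n\}}\Big\}$$

to within powers of $\ln r$. Moreover $\lceil\sqrt{(r+1)(1+\ln n)}\,\rceil$ points always give the factor $10\sqrt{r+1}$. The lower estimate holds already for linear programs in inequality form.

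## 1. Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix, not necessarily symmetric, and let $q\in R^n$. We consider the linear complementarity problem

$$w=Mz+q\ge0,\quad z\ge0,\quad z^Tw=0. \tag{1.1}$$

We assume throughout that it is feasible, that is, that its linear conditions can be satisfied. It then has a solution [5]. Let $U_i$ be the supremum of $\bar z_i$ over all solutions $(\bar z,\bar w)$, and let $I=\{i\mid U_i<\infty\}$. Mangasarian [12, Theorem 2.2 and Remark 2.3] proved that $i\in I$ exactly when some feasible point has $w_i>0$, and that every feasible point satisfies

$$U_i\le z^Tw/w_i. \tag{1.2}$$

We read the quotient as $+\infty$ when $w_i=0$. He also gave an example in which his bounds are tight, and suggested applying them to the several feasible points produced by his Algorithm 2.6. Nonlinear extensions appear in [13].

For a single component, (1.2) can always be made as sharp as desired (Lemma 2.1). But a point that is good for one component may be poor for another. How many points does it take to serve all components?

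Define the *accuracy* $a_k(M,q)$ as the infimum of the numbers $a\ge1$ with the following property. For every $\varepsilon>0$ there are feasible points $(z^1,w^1),\dots,(z^k,w^k)$ such that

$$\min_{1\le j\le k}\ (z^j)^Tw^j/w^j_i\ \le\ aU_i+\varepsilon\qquad\text{for all } i\in I. \tag{1.3}$$

Let $\Phi(k,r,n)$ be the supremum of $a_k(M,q)$ over the feasible positive semidefinite problems of order $n$ with $\operatorname{rank}M\le r$. Put

$$\Psi(k,r,n):=1+\min\Big\{\frac nk,\ \sqrt{\frac r{\ln 2k}}+\frac rk\sqrt{\min\{k,\ln n\}}\Big\}.$$

Our principal result, Theorem 3.8, is that for all $k\ge1$ and $2\le r\le n$,

$$\frac{\Psi(k,r,n)}{C\ln^8r}\ \le\ \Phi(k,r,n)\ \le\ C\sqrt{\ln r}\ \Psi(k,r,n). \tag{1.4}$$

The logarithmic losses involve the rank alone, so the factor $\sqrt{\ln n}$ in $\Psi$ is significant. Apart from those losses, and for $k\le r$, the worst accuracy over problems of unrestricted order is $r/\sqrt k$. For problems of order polynomial in $r$ it is at most $r/k+\sqrt r$.

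The dual linear programs

$$\min\ c^Tx\quad\text{s.t.}\quad y=Ax-b\ge0,\ x\ge0 \tag{1.5a}$$

$$\max\ b^Tu\quad\text{s.t.}\quad v=c-A^Tu\ge0,\ u\ge0 \tag{1.5b}$$

form a special case of (1.1), in which (1.2) is the inequality behind reduced cost fixing. The use of many dual points for fixing variables is studied computationally in [15]. The number needed for exact filtering of assignment constraints is studied in [4]. Trade-offs between the size and quality of a set of solutions have also been obtained for minimizing families of norms [7].

The closest quantitative results known to us are geometric. For one point, a factor of order $r$ corresponds to the Minkowski–Radon bound on the asymmetry of a convex body [6]. Barvinok [2, Lemma 3.1] showed that a compact set in $R^d$ contains $4d$ points that determine the largest absolute value of every linear function within the factor $3\sqrt d$. He reduced the factor for larger numbers of points by taking tensor powers. The upper estimates $r/\sqrt k$ and $\sqrt{r/\ln 2k}$ in (1.4) are easy consequences of these ideas.

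Two further steps are needed for (1.4), and they appear to be new. Theorem 2.3(b) uses nonnegativity to reach a factor of order $\sqrt d$ for $n$ functions with $O(\sqrt{d\ln n})$ points in place of $O(d)$. Theorem 3.4 supplies the matching lower estimate. It also shows that the simplex, which is extremal for one point, is far from extremal for many (Corollary 3.9). The recent lower bounds of Huang and Rudelson [9] concern a different problem, approximation of a body by dilating a polytope about the barycenter, with at least of order $d^2$ vertices.

Our notation is as follows. The $i$th row and $j$th column of a matrix $F$ are $F_i$ and $F_{\cdot j}$. The vector of ones is $e$ and the $i$th unit vector is $e^i$. A finite set $Y$ has cardinality $|Y|$ and indicator vector $1_Y$. Norms of rows are vector norms, so $\|F_i\|_\infty=\max_j|F_{ij}|$. The letter $C$ denotes positive absolute constants, not always the same.

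## 2. Accuracy of Bounds for Positive Semidefinite Linear Complementarity Problems

We first treat one component at a time.

**2.1 Lemma** For each $i\in I$ and $\delta>0$ there is a feasible point with $w_i>0$ and $z^Tw\le(U_i+\delta)w_i$.

**Proof** Some feasible point has $w_i>0$. Hence (1.1) with $q-te^i$ in place of $q$ is feasible, and so solvable, for all small $t>0$. The pairs $(t,z)$ such that $t\ge0$ and $z$ solves this problem form a finite union of polyhedra. One of them contains points with arbitrarily small positive $t$. Its projection on the $t$-axis is closed, so it also contains a point $(0,\bar z)$, and $\bar z_i\le U_i$.

On a segment issuing from $(0,\bar z)$ we find a point $(t,z)$ of this polyhedron with $t>0$ and $z_i\le U_i+\delta$. Then $w=Mz+q\ge te^i$ and $z^Tw=tz_i\le(U_i+\delta)w_i$. □

The passage to all components depends on a covering problem. Let $F$ be a nonnegative matrix. We say that a vector $u\ge0$ *covers* row $i$ if $F_iu\ge\|F_i\|_\infty$. Let $\rho_k(F)$ be the least $\rho$ for which $k$ nonnegative vectors, each of 1-norm at most $\rho$, between them cover all rows. Adding such vectors in groups gives

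$$\rho_l(F)\le\lceil k/l\rceil\,\rho_k(F)\qquad\text{for } l\le k. \tag{2.1}$$

The next lemma is a known maximum volume argument from the theory of optimal designs; compare [10, 11, 14].

**2.2 Lemma** If $\operatorname{rank}F\le d$, there are column indices $j_1,\dots,j_{2d}$, not necessarily distinct, such that $\sum_tF_{ij_t}^2\ge\|F_i\|_\infty^2$ for all $i$.

**Proof** We may suppose that the rank is $d\ge1$. Write $F_{ij}=a_i^Tp_j$, where the $p_j$ span $R^d$. Choose the indices to maximize the determinant of $D=\sum_tp_{j_t}p_{j_t}^T$, which is then positive definite.

Append any $p_j$ to the list. By the Cauchy–Binet formula, the determinants belonging to the $2d+1$ sublists of length $2d$ have sum

$$(d+1)\det(D+p_jp_j^T)=(d+1)(1+p_j^TD^{-1}p_j)\det D.$$

This sum is at most $(2d+1)\det D$, so $p_j^TD^{-1}p_j\le1$. The Cauchy–Schwarz inequality gives $F_{ij}^2\le a_i^TDa_i=\sum_tF_{ij_t}^2$. □

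**2.3 Theorem** Let $F$ be a nonnegative matrix with at most $n$ rows and rank at most $d$, where $d\ge2$. Then

(a) $\rho_k(F)\le\lceil n/k\rceil$;

(b) $\rho_k(F)\le2\sqrt d+\dfrac{8d}k\sqrt{\min\{k,1+\ln n\}}$;

(c) $\rho_k(F)\le C\big(1+\sqrt{d\ln d/\ln 2k}\,\big)$ if $k\ge2d^2$.

**Proof** Delete zero rows and scale the others so that $\|F_i\|_\infty=1$. Call the $2d$ columns of Lemma 2.2 the *selected* columns.

(a) Every row is covered by a unit vector. Add these vectors in $k$ groups.

(b) Let $l=\min\{k,2d\}$. Split the list of selected columns into $l$ groups of size at most $\lceil 2d/l\rceil$. By nonnegativity and Lemma 2.2, the squares of the $l$ group sums in any row add up to at least 1. So one group sum is at least $1/\sqrt l$. Giving each member of a group the weight $\sqrt l$, we obtain

$$\rho_k(F)\le\sqrt l\,\lceil2d/l\rceil\le\sqrt{2d}+2d/\sqrt k. \tag{2.2}$$

It remains to prove the estimate involving $n$. Put $a=2\sqrt d$ and $s=\min\{a,2\sqrt{1+\ln n}\}$. We shall cover all rows by a list of vectors $\omega e^j$, each with weight $\omega\le a$, and with total weight at most $8d\sqrt{1+\ln n}$.

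Start with the vectors $se^{j_t}$, of total weight $2ds\le4d\sqrt{1+\ln n}$. Every row has a selected entry of at least $1/\sqrt{2d}$, so we are done if $s=a$. Otherwise suppose that a nonempty set $J$ of rows is still uncovered. All selected entries in these rows are less than $1/s$. By Lemma 2.2 some selected column $j$ has

$$\sum_{i\in J}F_{ij}^2\ge|J|/(2d).$$

Entries below $1/a$ contribute at most $|J|/(4d)$ to this sum. Let $\nu(\tau)$ be the number of $i\in J$ with $F_{ij}\ge\tau$, and let $Q=\max_{\tau\ge1/a}\tau\nu(\tau)$. Then

$$\frac{|J|}{4d}\le\int_0^{1/s}2\tau\,\nu(\max\{\tau,1/a\})\,d\tau\le\frac{2Q}s.$$

Take a maximizing $\tau$ and append $e^j/\tau$ to the list. It covers $\nu=\nu(\tau)\ge1$ new rows. Its weight is at most $a$, and also satisfies

$$\frac1\tau=\frac\nu Q\le\frac{8d}s\,\frac\nu{|J|}\le\frac{8d}s\Big(\frac1{|J|}+\dots+\frac1{|J|-\nu+1}\Big).$$

Repeat until all rows are covered. As in the analysis of greedy set covering [3], the appended weights total at most $(8d/s)(1+\ln n)=4d\sqrt{1+\ln n}$. This gives the required list.

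Now add its members one by one to $k$ vectors, initially zero, always choosing a vector of least 1-norm. Each final norm is at most $a+8d\sqrt{1+\ln n}/k$.

(c) We use Barvinok's tensor device [2]. Let $t=\lfloor\ln(k/2)/\ln d\rfloor$, so that $t\ge\ln(2k)/(4\ln d)$. The matrix with entries $F_{ij}^t$ has rank at most

$$d'=\binom{d+t-1}t\le\min\{d^t,\ 3^t(1+d/t)^t\}.$$

Lemma 2.2 gives $2d'\le k$ columns among which every row of $F$ has an entry of at least $(2d')^{-1/(2t)}$. Hence $\rho_k(F)\le\sqrt{6(1+d/t)}$. □

**2.4 Theorem** Let (1.1) be feasible, with $M$ positive semidefinite of rank at most $r$, where $r\ge1$. Then $a_k(M,q)$ satisfies estimates (a), (b) and (c) of Theorem 2.3 with $d=r+1$.

**Proof** We may suppose $I\neq\emptyset$. Fix $\delta>0$. For $l\in I$ let $(z^l,w^l)$ be the point of Lemma 2.1, and put

$$g_l=(U_l+\delta)w_l^l>0,\qquad F_{il}=w_i^l/g_l\quad(i,l\in I).$$

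All $w^l$ lie in the span of $q$ and the columns of $M$. So $F$ is nonnegative and has rank at most $r+1$.

For a nonzero $u\ge0$ put $t=\sum_lu_l/g_l$. Let $(z,w)$ be the convex combination of the $(z^l,w^l)$ with coefficients $u_l/(tg_l)$. It is feasible. The function $z^T(Mz+q)$ is convex and is at most $g_l$ at $z^l$. Therefore

$$z^Tw\le\|u\|_1/t,\qquad w_i=F_iu/t\quad(i\in I).$$

If $u$ covers row $i$, it follows that

$$z^Tw/w_i\le\|u\|_1/F_{ii}=\|u\|_1(U_i+\delta).$$

Apply this to the vectors given by Theorem 2.3, and take $\delta$ small. □

**2.5 Corollary** Under the assumptions of Theorem 2.4, if $k\ge\sqrt{(r+1)(1+\ln n)}$, then $a_k(M,q)\le10\sqrt{r+1}$.

**2.6 Remark** These results measure how many feasible points a certificate of the form (1.2) needs. They make no claim that the points are cheaper to find than a solution, since Lemma 2.1 solves perturbed problems.

The following example explains why we consider $z$ only, although [12] also gives the bound $\bar w_i\le z^Tw/z_i$.

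**2.7 Example** Let $M=0$ and $q=e$. Then $\bar w=e$, and the bound for $\bar w_i$ is $e^Tz/z_i$. One point makes this at most $a$ for no more than $a$ indices. Thus $k$ points cannot give a factor below $n/k$, even though the rank is zero.

## 3. Accuracy of Bounds for Linear Programs

The programs (1.5) take the form (1.1) with

$$M=\begin{pmatrix}0&-A^T\\A&0\end{pmatrix},\quad q=\begin{pmatrix}c\\-b\end{pmatrix},\quad z=\begin{pmatrix}x\\u\end{pmatrix},\quad w=\begin{pmatrix}v\\y\end{pmatrix}.$$

Here $\operatorname{rank}M=2\operatorname{rank}A$ and $z^Tw=c^Tx-b^Tu$. Theorem 2.4 therefore gives the following.

**3.1 Theorem** Let both programs (1.5) be feasible. Let $A\ne0$ have $n$ rows and columns in all, and let $d=2\operatorname{rank}A+1$. For every $\varepsilon>0$ there are $k$ primal-dual feasible pairs with this property. For each component $x_i$ or $u_i$ that is bounded on the optimal set, the best of the $k$ bounds

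$$(c^Tx-b^Tu)/v_i,\qquad\text{respectively}\qquad(c^Tx-b^Tu)/y_i,$$

is at most $\varepsilon$ plus $2\sqrt d+(8d/k)\sqrt{\min\{k,1+\ln n\}}$ times the maximum of that component on the optimal set.

The rest of this section is devoted to lower estimates. Every covering problem of Section 2 arises from a linear program.

**3.2 Lemma** Let $F$ be a nonnegative matrix with no zero row, rank at most $d$, and at most $n$ rows and columns in all. There is a feasible pair (1.5), with $M$ of order $n$ and rank at most $2d$, such that $a_k(M,q)\ge\rho_k(F)$ for all $k$.

**Proof** Take $A=-F^T$, $b=-e$ and $c=0$. Then $v=Fu$ and the gap is $e^Tu$. The primal optimal set is $\{x\ge0\mid F^Tx\le e\}$, on which $x_i$ has the positive maximum $1/\|F_i\|_\infty$.

If $a>a_k(M,q)$, there are consequently $u^1,\dots,u^k\ge0$ with

$$\min_j\ e^Tu^j/F_iu^j\le a/\|F_i\|_\infty\qquad\text{for all } i.$$

The nonzero $u^j$, scaled to have 1-norm $a$, cover all rows.

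To bring the order up to $n$, append primal variables with zero columns and unit costs. They can only increase the gap, so the argument is unchanged. □

**3.3 Example** (a) If $F$ is the identity matrix of order $d$, then $\rho_k(F)\ge d/k$.

(b) We use the standard random construction of nearly orthogonal vectors; see [1]. Let $d\ge2$, $m\ge1$ and $\eta=2\sqrt{\ln(2m)/(d-1)}$. By Hoeffding's inequality there are $\sigma^1,\dots,\sigma^m\in\{-1,1\}^{d-1}$ with $|(\sigma^i)^T\sigma^j|\le\eta(d-1)$ for $i\ne j$. The matrix

$$F_{ij}=\frac{\eta+(\sigma^i)^T\sigma^j/(d-1)}{1+\eta}$$

has rank at most $d$, unit diagonal, and other entries in $[0,2\eta]$. A vector $u$ with $\|u\|_1\le1/(4\eta)$ can cover row $i$ only if $u_i\ge1/2$. Hence

$$\rho_k(F)\ge\min\{1/(4\eta),\ m/(2k)\}.$$

Neither example accounts for the factor $\sqrt{\min\{k,\ln n\}}$. The next theorem does.

**3.4 Theorem** There is an absolute constant $C_0$ such that, whenever $d\ge3$ and $1\le k\le d/(C_0\ln^4d)$, some nonnegative matrix $F$ with no zero row has rank at most $d$, at most $\exp(C_0k\ln^4d)$ rows and columns in all, and

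$$\rho_k(F)\ge\frac d{C_0\sqrt k\,\ln^6d}.$$

The idea is to give each column a random set of labels. The row that counts labels shared with a given column is hard to cover by vectors whose entries are all small. We enlarge the row space slightly so that such a row can be cancelled at the columns carrying large entries, while remaining nonnegative. The cancellation is attempted at a succession of scales, and the bound on the number of untreated columns halves at each.

Until the theorem is proved, $x,y,z$ denote column indices. Taking $C_0$ large forces $d$ to be large. Choose powers of two $p$, $L$, $s$ with

$$\frac d{4000\ln^2d}<p\le\frac d{2000\ln^2d},\qquad10\ln p\le L<20\ln p,\qquad16L\sqrt k\le s<32L\sqrt k.$$

For large $C_0$ we have $2s^2\le p$. There will be $N=p^2$ columns, and the *labels* are $1,\dots,p$. A *level* is a power of two $R$ with $16L\le R\le s$. There are at most $L$ levels. Put

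$$\beta=\frac s{96L^2},\qquad\gamma=\frac p{1536L^3s},\qquad T=\frac{k\gamma}\beta,\qquad K=128L^3T.$$

Substitution gives

$$\frac{s\gamma}p\le\frac\beta{16},\qquad\frac{8L\gamma}\beta=\frac p{2s^2}\ge1,\qquad K=\frac{8L^2kp}{s^2}\le\frac p{32}. \tag{3.1}$$

The first lemma records expansion properties of random bipartite graphs, of a familiar kind [8].

**3.5 Lemma** For each level $R$ there are sets $S_1,\dots,S_N$ of $R$ labels each, with $N\times p$ incidence matrix $H$, such that the following hold.

(a) For all nonnegative $u\in R^N$ and $\lambda\in R^p$,

$$u^TH\lambda\le\frac{2R}p\|u\|_1\|\lambda\|_1+L\big(\|u\|_1\|\lambda\|_\infty+\|u\|_\infty\|\lambda\|_1\big).$$

(b) If $Y$ is a set of at most $p/R^2$ columns, then $\sum_i\max\{(H^T1_Y)_i-1,0\}\le L|Y|$.

(c) If $B$ is a set of at most $p/16$ labels, then at most $4L|B|/R$ columns $y$ have $|S_y\cap B|>R/2$.

**Proof** Split the labels into $R$ equal parts. Let each $S_y$ contain one uniformly random label from each part, all choices being independent.

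Suppose $X$ is a sum of zero-one variables whose conditional expectations, given their predecessors, are bounded by constants with sum $\mu$. Then the expectation of $\exp X$ is at most $\exp(2\mu)$, so

$$\Pr(X>2\mu+t)\le\exp(-t).$$

For $X=1_Y^TH1_B$ we may take $\mu=R|Y||B|/p$. Thus (a) fails for a given pair of nonzero indicator vectors with probability at most $\exp(-L(|Y|+|B|))$.

The sum in (b) counts the draws, among the $R|Y|$ made for $Y$, that repeat an earlier label. Each does so with conditional probability at most $R|Y|/p$. We may therefore take $\mu=|Y|$, and (b) fails for $Y$ with probability at most $\exp(-(L-2)|Y|)$.

Since $N\exp(2-L)\le8p^{-8}$, all these failure probabilities sum to less than 1. Fix an outcome with no failure. Then (a) follows for general vectors by integrating over their level sets.

Finally let $Y$ be the set of columns in (c). By (a),

$$R|Y|/2\le R|Y|/8+L|Y|+L|B|.$$

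Since $L\le R/16$, this proves (c). □

Fix these sets for every level. We write $S_y^R$ and $H^R$ when the level must be shown.

**3.6 Lemma** Let $R$ be a level, and let $u\ge0$ with $\|u\|_1\le\gamma$. There are a set $B$ of at most $10L^2\gamma/\beta$ labels and a set $E$ of at most $3L\gamma/(\beta R)$ columns such that

$$\sum_{i\in S_y\setminus B}\ \sum_{z\ne y}H_{zi}u_z\le\beta R\qquad\text{for all } y\notin E. \tag{3.2}$$

**Proof** Put $\alpha=\beta/(8L)$, $m=\gamma/\alpha=p/(2s^2)$ and $Z=\{z\mid u_z>\alpha\}$. Then $|Z|\le m$. Let $u'$ be $u$ with its entries in $Z$ replaced by zero. We take $B$ to be the union of three sets.

The first is $B_1=\{i\mid(H^Tu')_i>\beta/2\}$. Lemma 3.5(a) and (3.1) give

$$\beta|B_1|/2\le\beta|B_1|/8+L\gamma+\beta|B_1|/8,$$

so $|B_1|\le4L\gamma/\beta$. The second set consists of the labels belonging to at least two columns of $Z$. By Lemma 3.5(b) it has at most $8L^2\gamma/\beta$ members. The third consists of all labels of columns with $u_z>R\alpha$, and has at most $8L\gamma/\beta$ members. Hence $|B|\le10L^2\gamma/\beta$.

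Define

$$\varphi(y)=\sum_{i\in S_y\setminus B}\ \sum_{z\in Z\setminus\{y\}}H_{zi}u_z,\qquad E=\{y\mid\varphi(y)>\beta R/2\}.$$

Since $B_1\subset B$, (3.2) holds.

To bound $|E|$, take $E'\subset E$ with $|E'|\le m$, and put $Z_t=\{z\in Z\mid u_z>t\}$. Count the triples $(y,i,z)$ with

$$y\in E',\qquad z\in Z_t\setminus\{y\},\qquad i\in(S_y\cap S_z)\setminus B.$$

A label outside $B$ belongs to at most one column of $Z$. So each label $i$ occurs in at most $\max\{(H^T1_{E'\cup Z_t})_i-1,0\}$ triples. As $|E'\cup Z_t|\le2m\le p/R^2$, Lemma 3.5(b) bounds the number of triples by $L(|E'|+|Z_t|)$. There are none for $t\ge R\alpha$. Integrating over $t$,

$$\frac{\beta R}2|E'|\le\sum_{y\in E'}\varphi(y)\le\int_0^{R\alpha}L(|E'|+|Z_t|)\,dt\le\frac{\beta R}8|E'|+L\gamma.$$

Thus $|E'|\le8L\gamma/(3\beta R)=m/(3R)<\lfloor m\rfloor$. It follows that $E$ has no subset of size $\lfloor m\rfloor$, and we may take $E'=E$. □

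We now define the row space. By Hoeffding's inequality and $N^2\exp(-L/2)<1$, there are $\sigma^1,\dots,\sigma^N\in\{-1,1\}^{4L}$ with $(\sigma^y)^T\sigma^z\le2L$ for $y\ne z$. For a level $R$, a column $y$ and a label $i\in S^R_y$, define $g^{R,i,y}\in R^N$ by

$$g^{R,i,y}_z=H^R_{zi}\Big(1-\frac{(\sigma^y)^T\sigma^z}{2L}\Big).$$

Then

$$g_y^{R,i,y}=-1,\qquad0\le g_z^{R,i,y}\le3H_{zi}^R\quad(z\ne y). \tag{3.3}$$

Call these vectors, together with the columns of the matrices $H^R$, *elementary*. There are at most $p^4$ of them. They all lie in the span of the vectors $H^R_{\cdot i}$ and $(H^R_{zi}\sigma^z_t)_{z}$, $1\le t\le4L$. This span has dimension at most

$$Lp(4L+1)\le5L^2p\le d. \tag{3.4}$$

**3.7 Lemma** Let $u^1,\dots,u^k\ge0$ have 1-norms at most $\gamma$. There are sets of columns $Y^*\subset Y$ with $|Y|\le T$ and $|Y^*|\le K/(2s)$, and nonnegative vectors $h^y$ for $y\notin Y^*$, with the following properties.

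(a) For $y\notin Y$, $h^y=e^y$. For $y\in Y\setminus Y^*$, the vector $h^y-e^y$ is the average of $R_y/2$ elementary vectors, where $R_y$ is a level. Moreover $\sum_{y\in Y\setminus Y^*}R_y\le LK$.

(b) $(h^y)^Tu^j\le6\beta$ for all $j$ and all $y\notin Y^*$.

(c) $\sum_{y\notin Y^*}(h^y)^Tu^j\le200L^2\gamma$ for all $j$.

**Proof** Let $Y=\{y\mid u_y^j>\beta\text{ for some }j\}$. Then $|Y|\le T$. We construct sets

$$Y=Y_{16L}\supset Y_{32L}\supset\dots\supset Y_{2s}=Y^*\qquad\text{with}\quad|Y_R|\le K/R.$$

The first set satisfies this bound. Suppose $Y_R$ has been constructed for a level $R$. Let $B^j$ and $E^j$ be the sets of Lemma 3.6 for $u^j$ at this level, and put

$$B=\bigcup_jB^j\ \cup\ \{i\mid(H^T1_{Y_R})_i>32L\}.$$

Then $|B|\le10L^2T+K/(32L)=14L^2T\le p/16$. Let $Y_{2R}$ consist of the $y\in Y_R$ that lie in some $E^j$ or have more than $R/2$ labels in $B$. By Lemma 3.5(c),

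$$|Y_{2R}|\le(3LT+56L^3T)/R\le K/(2R).$$

For $y\in Y_R\setminus Y_{2R}$ set $R_y=R$, choose $G_y\subset S_y\setminus B$ with $|G_y|=R/2$, and define

$$h^y=e^y+\frac2R\sum_{i\in G_y}g^{R,i,y}.$$

By (3.3), $h^y\ge0$ and $h^y_y=0$. By (3.3) and (3.2),

$$(h^y)^Tu^j\le\frac6R\sum_{i\in G_y}\sum_{z\ne y}H_{zi}u_z^j\le6\beta.$$

Each label lies in at most $32L$ of the sets $G_y$ of this level. Therefore

$$\sum_{y\in Y_R\setminus Y_{2R}}(h^y)^Tu^j\le\frac6R\cdot32L\,\|H^Tu^j\|_1\le192L\gamma.$$

Each level thus contributes at most $192L\gamma$ to the sum in (c), and at most $R|Y_R|\le K$ to the sum in (a). The columns outside $Y$, for which we put $h^y=e^y$, satisfy (b) and contribute at most $\gamma$ to (c). □

**Proof of Theorem 3.4** Consider the sums of $s^2L$ terms, each an elementary vector times a coefficient from $\{0,1/s^2,2/s^2,\dots,1\}$. Let the rows of $F$ be all such sums that are nonnegative and nonzero. By (3.4), $\operatorname{rank}F\le d$. There are $p^2$ columns and at most $p^{5s^2L}\le\exp(Ck\ln^4d)$ rows.

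Let $u^1,\dots,u^k\ge0$ have 1-norms at most $\gamma$. We shall find a row $f^T$ of $F$ with

$$\|f\|_\infty\ge1,\qquad f^Tu^j\le2\quad\text{for all } j. \tag{3.5}$$

This implies $\rho_k(F)\ge\gamma/2$, since a covering with smaller norms could be multiplied by a number exceeding 2 to contradict (3.5). As $\gamma\ge d/(C\sqrt k\ln^6d)$, the theorem will follow.

Apply Lemma 3.7. Put $\tilde u_y^j=(h^y)^Tu^j$ for $y\notin Y^*$ and $\tilde u^j_y=0$ for $y\in Y^*$. With $\gamma'=200L^2\gamma$ we have

$$\|\tilde u^j\|_\infty\le6\beta,\qquad\|\tilde u^j\|_1\le\gamma',\qquad s\gamma'/p\le1/8.$$

From now on $H$ and $S_y$ refer to level $s$. Put

$$\lambda^j=H^T\tilde u^j,\qquad\theta=s/(4L)=24L\beta\ge4,\qquad D_j=\{i\mid\lambda_i^j>\theta\}.$$

Lemma 3.5(a) gives $\theta|D_j|\le|D_j|/4+L\gamma'+\theta|D_j|/4$. Hence $|D_j|\le2L\gamma'/\theta\le17L^2\gamma/\beta$.

Let $D$ consist of the labels in the sets $D_j$, all labels of columns in $Y^*$, and all labels $i$ with

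$$\sum_{y\in Y\setminus Y^*}H_{yi}R_y>sL.$$

By Lemma 3.7(a), at most $K$ labels are of the last kind. Thus

$$|D|\le17L^2T+K/2+K\le2K\le p/16.$$

Let $X_j$ be the set of columns $x$ with $\sum_{i\in S_x\setminus D}\lambda_i^j>s$. Apply Lemma 3.5(a) to $1_{X_j}$ and to $\lambda^j$ with its entries in $D$ replaced by zero. The latter vector has 1-norm at most $s\gamma'$ and entries at most $\theta$. We get

$$s|X_j|\le s|X_j|/4+s|X_j|/4+Ls\gamma',$$

so $|X_j|\le2L\gamma'\le p$. Also $|Y|\le p$, and by Lemma 3.5(c) at most $p$ columns have more than half their labels in $D$. Since $(k+2)p<N$, some column $x$ lies in none of these sets.

Choose $G\subset S_x\setminus D$ with $|G|=s/2$, and define

$$f^0=\frac2s\sum_{i\in G}H_{\cdot i},\qquad f=\sum_{y\notin Y^*}f_y^0\,h^y.$$

Then $f\ge0$. Because $h^x=e^x$, we have $f_x\ge f_x^0=1$. Furthermore

$$f^Tu^j=(f^0)^T\tilde u^j=\frac2s\sum_{i\in G}\lambda_i^j\le2.$$

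It remains to check that $f^T$ is a row of $F$. By the choice of $D$, $f^0$ vanishes on $Y^*$. Hence

$$f=f^0+\sum_{y\in Y\setminus Y^*}f_y^0\,(h^y-e^y).$$

Again by the choice of $D$, the $R_y$ with $f_y^0>0$ have sum at most $|G|sL$. So $f$ is a combination of at most $s/2+s^2L/4\le s^2L$ elementary vectors. The coefficients are $2/s$ and $2f_y^0/R_y$. They lie in $[0,1]$, and they are multiples of $1/s^2$ because $sf^0_y$ is an integer and $R_y$ divides $s$. □

We can now answer the question of the introduction.

**3.8 Theorem** The estimates (1.4) hold for all $k\ge1$ and $2\le r\le n$. The lower estimate remains true if the supremum defining $\Phi$ is restricted to problems arising from feasible pairs (1.5).

**Proof** For the upper estimate use Theorem 2.4 with $d=r+1$. If $k\ge2d^2$, apply (a) and (c). If $k<2d^2$, apply (a) and (b), noting that then $\sqrt d\le2\sqrt{d\ln d/\ln2k}$.

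For the lower estimate we may assume that $r$ is large, because $\Phi\ge1$ and $\Psi\le Cr$. Put $d=\lfloor r/2\rfloor$. All the matrices below are turned into linear programs by Lemma 3.2.

Example 3.3(b) with $m=\min\{\lfloor n/2\rfloor,kr\}$ gives

$$\Phi\ge\frac1{C\sqrt{\ln r}}\min\Big\{\frac nk,\sqrt{\frac r{\ln2k}}\Big\}. \tag{3.6}$$

If $k>d$, then $r/\sqrt k\le C\sqrt{r\ln r/\ln2k}$. In that case (3.6) and $\Phi\ge1$ suffice.

Suppose $k\le d$, and put $\mu=\min\{k,\ln n\}$. In view of (3.6) it is enough to show that

$$\Phi\ge\frac{r\sqrt\mu}{Ck\ln^8r}. \tag{3.7}$$

Let $l=\lfloor\mu/(C_0\ln^4d)\rfloor$. If $l=0$, then (3.7) follows from Example 3.3(a). Otherwise apply Theorem 3.4 with $l$ in place of $k$. The resulting matrix has at most $\exp\mu\le n$ rows and columns in all. By (2.1),

$$\rho_k(F)\ge\frac l{2k}\,\rho_l(F)\ge\frac{d\sqrt l}{2C_0k\ln^6d}.$$

Since $l\ge\mu/(2C_0\ln^4d)$, this proves (3.7). □

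The same estimates give a version of the Minkowski–Radon inequality for several points.

**3.9 Corollary** For a polytope $P$, let $\pi_k(P)$ be the infimum of the numbers $a$ for which there are $x^1,\dots,x^k\in P$ with $\max_Pf\le a\max_jf(x^j)$ for every affine function $f$ that is nonnegative on $P$. If $d\ge3$ and $1\le k\le d/(C_0\ln^4d)$, then

$$\frac d{C_0\sqrt k\ln^6d}\ \le\ \sup_{\dim P\le d}\pi_k(P)\ \le\ \frac{Cd}{\sqrt k}.$$

By contrast, a $d$-simplex has $\pi_k\le\lceil(d+1)/k\rceil$.

**Proof** For the lower estimate, take the convex hull of the columns of the matrix of Theorem 3.4 and use the coordinate functions.

For the upper estimate, let the rows of $F$ be the values at the vertices of $P$ of all affine functions nonnegative on $P$. They span a space of dimension at most $d+1$. The proofs of Lemma 2.2 and (2.2) do not require finitely many rows. The nonzero covering vectors, once normalized, give the required convex combinations of vertices.

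For a simplex, split the vertices into $k$ groups of nearly equal size and take their centroids. □

## 4. Conclusion

For feasible positive semidefinite linear complementarity problems, we have determined the worst accuracy with which $k$ feasible points bound all bounded components of $z$ through (1.2). The answer is uniform in the number of points, the rank $r$ and the order $n$, to within powers of $\ln r$, and it is the same for linear programs in inequality form. On the order of $\sqrt{r\ln n}$ points always give an accuracy of order $\sqrt r$. We have not determined the correct powers of $\ln r$, nor the least computational effort needed to find such points.
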